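# The price of greed: Time–space tradeoffs for greedy and randomly pivoted Cholesky

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pivoted partial Cholesky selects $k$ columns of an $N\times N$ positive-semidefinite matrix. Existing implementations either store about $Nk$ numbers or, in the worst case, evaluate about $Nk^2$ entries. This paper shows that the need for such a tradeoff depends on the pivot rule. For $\log^2N\lesssim k\lesssim N^{1/3}$, every algorithm that finds the $k$th greedy pivot with $O(N)$ words of memory must evaluate $\Omega(Nk^{3/2}/\log N)$ entries. When entries are generated in column segments, the bound rises to $\Omega(Nk^2/\log N)$, which is sharp up to the logarithm. Both bounds are unconditional, and they allow randomization and unlimited arithmetic. In contrast, randomly pivoted Cholesky can be simulated exactly, on every input, with $O(N+k^2)$ words and $O(Nk\log^2k)$ expected evaluations.

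**Key words.** Cholesky decomposition, kernel method, Nyström approximation, pivoting, time–space tradeoff

**AMS subject classifications.** 65F55, 65Y20, 68Q17

## 1. Introduction

This paper studies the memory needed for the adaptive part of a column Nyström approximation.

> **Pivot selection:** For a positive-semidefinite (psd) matrix $A\in\mathbb C^{N\times N}$ and a prescribed pivot rule, report the first $k$ pivots of the Cholesky decomposition.

Write $\mathsf S$ for the first $i$ pivots and $A^{(i)}=A-A(:,\mathsf S)A(\mathsf S,\mathsf S)^{-1}A(\mathsf S,:)$ for the residual. Two pivot rules are in wide use.

The **greedy rule** takes the index $j$ that maximizes $A^{(i)}(j,j)$. It is classical in kernel approximation [14], and it also appears as $P$-greedy interpolation [10] and greedy determinant maximization [8]. **Randomly pivoted Cholesky** (RPCholesky) draws $j$ with probability proportional to $A^{(i)}(j,j)$ [9].

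Earlier comparisons of these rules concern accuracy [9, 11]. The present work proves that the rules also differ in computational complexity, by a power of $k$.

### 1.1. Access models and memory

A *word* has $O(\log N)$ bits, and each entry of $A$ is a complex fixed-point number that fits in a word. Entries are generated on request, as they are for a kernel matrix. An entry that is requested twice is charged twice.

- In the *entry model*, a query returns one entry and costs $1$.
- In the *segment model*, a query returns $k$ consecutive entries of one column and costs $k$. This model describes codes that generate whole columns or long chunks of rows, as blocked kernel computations do [13].

An algorithm with $M$ bits of memory has a state in $\{0,1\}^M$. The state determines the next query or the output. The state and the answer determine the next state. These rules are arbitrary functions. They may also depend on the step number and on a random seed, neither of which counts toward $M$. The *cost* $T$ is the expected total cost of the queries on a worst-case input.

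A lower bound in this model therefore applies to lazy evaluation [16], sketching, fast matrix multiplication, and any method of compressing the Cholesky factor.

### 1.2. Storing entries versus regenerating them

For either rule, the standard implementation evaluates $O(Nk)$ entries and keeps an $N\times k$ factor. Epperly, Tropp, and Webber [13, sec. 2.4] point out that this factor is too large for many applications. Their low-memory version of accelerated RPCholesky keeps $O(N+k^2)$ numbers. It regenerates $A(:,\mathsf S)$ in each of up to $k$ rounds, which takes $O(Nk^2)$ evaluations. The same device implements the greedy rule.

> Is it necessary to choose between storing the selected columns and evaluating them many times?

The answer is yes for the greedy rule (Theorem 3.1) and no for RPCholesky (Theorem 2.1). The table lists worst-case costs for $C\log^2N\le k\le cN^{1/3}$.

| Memory | Model | Greedy rule | RPCholesky |
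|---|---|---|---|
| $O(Nk)$ words | either | $O(Nk)$ | $O(Nk)$ |
| $O(N)$ words, previously known | either | $O(Nk^2)$ | $O(Nk^2)$ |
| $O(N)$ words, this paper | entry | $\Omega(Nk^{3/2}/\log N)$ | $O(Nk\log^2k)$ |
| $O(N)$ words, this paper | segment | $\Omega(Nk^2/\log N)$ | $O(Nk\log^2k)$ |

As in [13], the goal is to reproduce the pivot rule exactly. Section 3 discusses what changes when a tolerance is allowed. The results are theoretical, and no timings are reported.

### 1.3. Outline

Section 2 gives the new implementation of RPCholesky. Section 3 proves the lower bound for the greedy rule, which is the main result. Section 4 shows that the greedy rule also resists blocking. Two auxiliary lemmas are proved in Appendix A.

### 1.4. Notation

Submatrices are written in MATLAB style. The imaginary unit is $\mathrm i$, the $r$th coordinate vector is $e_r$, and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c$ and $C$ denote small and large positive absolute constants. Reading $A(j,r)$ also counts as reading $A(r,j)$.

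## 2. Low-memory RPCholesky by audited rejection sampling

This section replaces the repeated regeneration of $A(:,\mathsf S)$ with a single pass at the end of the computation. Proposals are drawn from an inexpensive estimate of the residual diagonal. The final pass corrects for the occasions when the estimate was too small.

### 2.1. RPCholesky in continuous time

Draw a unit-intensity Poisson process of proposals $(j,\tau,h)\in\{1,\dots,N\}\times(0,\infty)^2$. Scan the proposals in order of their times $\tau$. When $i$ pivots are in place, accept a proposal if $h\le A^{(i)}(j,j)$.

Index $j$ is then accepted at rate $A^{(i)}(j,j)$. Hence the accepted indices have the RPCholesky distribution, and the expected wait for pivot $i+1$ is $1/\operatorname{tr}A^{(i)}$. Call this process the *ideal run*.

### 2.2. A proposal distribution from signed sums

Let $a_1,\dots,a_N$ be the columns of $A^{1/2}$. Let $\Pi_i$ project onto the orthogonal complement of the first $i$ pivot vectors, so that $A^{(i)}(j,j)=\|\Pi_ia_j\|^2$. Put
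$$q=\lceil2\log_2k\rceil,\qquad b=q\min\{k,\lceil N/k\rceil\}.$$
Split the indices into $\lceil N/b\rceil$ consecutive groups $\mathsf B$ of size at most $b$. Using independent fair signs $\zeta_{jr}$, define
$$y_{\mathsf B,r}=\sum_{j\in\mathsf B}\zeta_{jr}a_j\quad(1\le r\le q),\qquad u^{(i)}(j)=\sum_{r=1}^q\|\Pi_iy_{\mathsf B,r}\|^2\quad(j\in\mathsf B).$$
The vector $u^{(i)}$ is determined by $A(\mathsf S,\mathsf S)$, the numbers $\|y_{\mathsf B,r}\|^2$, and the inner products $a_s^*y_{\mathsf B,r}$ for $s\in\mathsf S$. When a pivot is added, only its own column is needed to update these quantities.

### 2.3. Audited RPCholesky

**Algorithm 2.1** (Audited RPCholesky). *Input:* psd matrix $A$ and rank $k$. *Output:* ordered pivots $\mathsf S$.

1. **Sketch.** Read each block $A(\mathsf B,\mathsf B)$ once. Store its diagonal and the numbers $\|y_{\mathsf B,r}\|^2$. Set $\tau=0$.
2. **Rejection sampling.** Repeat the following while $i=|\mathsf S|<k$, $u^{(i)}\neq0$, and this step has cost less than $Nk^2$.
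   - Advance $\tau$ by an exponential variable with rate $\sum_ju^{(i)}(j)$.
   - Draw $j$ with probability proportional to $u^{(i)}(j)$, and read $A(j,\mathsf S)$.
   - Accept with probability $\min\{1,A^{(i)}(j,j)/u^{(i)}(j)\}$. On acceptance, record $\tau$, read column $j$, and update the stored inner products.
3. **Audit.** Pass once through $A(:,\mathsf S)$. For each row $j$, draw the first arrival in $(0,\tau]$ of a Poisson process whose rate is $(A^{(i)}(j,j)-u^{(i)}(j))_+$ while $i$ pivots are in place. If any row has an arrival, take the earliest one, discard the later pivots, and append that row.
4. **Finish.** Draw any missing pivots one at a time, with one pass through $A(:,\mathsf S)$ for each.

**Theorem 2.1** (RPCholesky has no tradeoff). *Let $2\le k\le\operatorname{rank}A$. Algorithm 2.1 returns pivots with exactly the RPCholesky distribution, and it uses $O(N+k^2)$ words. Its expected cost is $O(Nk\log^2k)$ in the entry model. The same bound holds in the segment model when $N\ge k^3$.*

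*Proof.* **Distribution.** Condition on the signs. Step 2 exposes the proposals with $h\le u^{(i)}(j)$ and applies the ideal acceptance test to them. Step 3 exposes the previously unexamined region $u^{(i)}(j)<h\le A^{(i)}(j,j)$. Step 2 agrees with the ideal run until the first proposal in that region, and this proposal is the next ideal pivot.

After step 3, therefore, $\mathsf S$ is the state of the ideal run at a stopping time, namely the earlier of the first missed proposal and the end of step 2. The strong Markov property justifies step 4.

**Memory.** The algorithm holds the diagonal, $A(\mathsf S,\mathsf S)$, and $O(k)$ rows of $A(:,\mathsf S)$. It also holds $\lceil N/b\rceil q(k+1)=O(N+k^2)$ signed sums of entries. The recorded times can be recovered from these data, the seed, and the number of proposals preceding each acceptance.

**Cost.** Let $\mathcal G$ be the event that every ideal pivot $s_{i+1}$ satisfies $u^{(i)}(s_{i+1})\ge A^{(i)}(s_{i+1},s_{i+1})$. The ideal run is independent of the signs. For any vectors $a,w$, at least one of $\|w\pm a\|$ is no smaller than $\|a\|$. Therefore $\mathbb P(\mathcal G^{c})\le k2^{-q}\le1/k$.

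Given the signs and the first $i$ ideal pivots, optional stopping shows that the expected number of proposals under $u^{(i)}$, up to the next ideal pivot, is $\sum_ju^{(i)}(j)/\operatorname{tr}A^{(i)}$. The average of this ratio over the signs is at most $bq$. Each proposal costs at most $k$ in the entry model and at most $k^2$ in the segment model. Thus the expected cost of step 2 on $\mathcal G$ is $O(Nk+k^2bq)$ or $O(Nk+k^3bq)$, respectively. Under the stated hypotheses, both are $O(Nkq^2)$.

On $\mathcal G$, step 4 is needed only if step 2 exhausted its budget, and then step 4 costs at most a constant multiple of step 2. Off $\mathcal G$, the two steps cost $O(Nk^2)$. Steps 1 and 3 always cost $O(Nkq)$. ∎

### 2.4. Related work: Rejection sampling

Rejection sampling for RPCholesky was introduced in [12] and blocked in [13]. The continuous-time formulation is Poisson thinning [19], and the signed sums are trace estimators of Hutchinson type [17]. The number of passes in [13] depends on the acceptance rate, and hence on the spectrum. The bound in Theorem 2.1 holds for every spectrum.

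## 3. Theoretical results for the greedy rule

Call a positive-definite matrix *admissible* if its entries have at most $C\log N$ bits and, at each of the first $k$ greedy steps, the largest residual diagonal entry exceeds all others by a factor of at least $1+N^{-C}$. The margin ensures that the difficulty does not come from ties or from high-precision arithmetic.

**Theorem 3.1** (Time–space tradeoff for greedy pivoting). *Let $N\ge Ck^3$. Suppose that an algorithm with $M$ bits of memory and cost $T$ outputs the $k$th greedy pivot of every admissible $N\times N$ matrix with probability at least $2/3$.*

*(a) In the entry model, if $N\le M\le cN\sqrt k$, then $\;TM\ge cN^2k^{3/2}$.*

*(b) In the segment model, if $N\log N\le M\le cNk$, then $\;TM\ge cN^2k^2$.*

An algorithm with less memory obeys the bound at the lower endpoint. Up to a factor $\log N$, part (b) is attained at one end of its range by regenerating the columns and at the other end by storing them.

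The theorem has two limitations. First, part (a) leaves a gap between the exponents $3/2$ and $2$. Second, a small margin is essential. Suppose that any pivot within a factor $1-\delta$ of the largest is acceptable, and let $\eta$ be the ratio of the last pivot value to the first. Then $O(1+\delta^{-1}\log(1/\eta))$ sweeps with decreasing thresholds suffice, at cost $O(Nk)$ each.

Theorem 3.1 can be compared with three lines of earlier work.

- Communication lower bounds for matrix factorizations [3] restrict the arithmetic that an algorithm may perform. Theorem 3.1 has no such restriction.
- Unrestricted tradeoffs for matrix problems [1] use the method of Borodin and Cook [6], which requires the output to be longer than the memory. Here the output is a single index. For explicit decision problems, known time bounds exceed the input length only by polylogarithmic factors [5]. The present bounds avoid that obstacle because they stay below the input length $N^2$.
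- Polynomial tradeoffs with short outputs are known for problems designed around a random oracle [2, 15]. I know of no earlier result of this kind for a standard matrix factorization.

### 3.1. Method of proof

The hard matrix gives each row $j$ a random vector $x_j$, which is written in the first $d\approx k/2$ pivot columns. It also contains many *test* columns. In test $s$, a random half of the rows display $\langle x_j,v_s\rangle$, where $v_s$ is a fixed vector. The other rows are blank.

When the greedy rule pivots on a test, every row loses nearly the same amount from its diagonal. The exception is one row whose displayed value is wrong. That row becomes the next pivot, and it points to the next test.

An algorithm must therefore find one error in each of $\Omega(k)$ columns. It cannot check these columns together, because each one is identified only when the preceding error is found. It cannot prepare a checksum in advance, because it does not know which rows will be blank.

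The last claim is the difficult one. The memory may hold any function of the vectors $x_j$, later queries may depend on the blanks, and the other tests leak information about the $x_j$. The proof finds directions in each $x_j$ that the later queries miss. Along these directions, finding the error becomes a set disjointness problem.

Several ingredients are borrowed. Running one memory state against many possible challenges comes from the analysis of scrypt [2]. Conditioning on the rare event that queries miss a random part of the data is cell sampling [20]. The closest precedent for a single step is the lower bound for matrix–vector products with limited side storage in [7]. The disjointness inequality is due to Razborov [21].

### 3.2. Organization of proof

**Part I** constructs a random matrix whose greedy pivots follow a hidden path. **Part II** shows that a successful algorithm visits this path in order. **Part III** proves that advancing along the path is expensive from any state that the algorithm can prepare. **Part IV** adds up the costs.

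The ranges in Theorem 3.1 are empty unless $k\ge1/c$, so $k$ may be assumed as large as needed.

### 3.3. Part I: A matrix that hides a path

Put $L=\lfloor k/4\rfloor$ and $d=k-2L$, and let $1000k^3\le P\le N/3$. Divide the indices into $d$ *anchors*, $P$ *tests*, and $n=N-d-P\ge N/2$ *candidates*. Each test $s$ has a fixed vector $v_s\in\mathbb R^d$ with $\|v_s\|\le N^2$. For the $r$th anchor, set $v_r=e_r$. Introduce the scales
$$Y=N^8,\qquad D=N^{30},\qquad K=N^{20},\qquad B=N^{25}\operatorname{diag}(2d-1,\dots,d).$$

Draw the following objects independently:

- a standard Gaussian vector $x_j\in\mathbb R^d$ for each candidate $j$;
- a fair bit $\alpha_{js}$ for each candidate $j$ and test $s$;
- uniformly random tests $s_1,\dots,s_L$ and candidates $j_1,\dots,j_L$.

Write $z_{js}=\langle x_j,v_s\rangle$, and form the table
$$W(j,s)=\begin{cases}Y+z_{js},&\alpha_{js}=1,\\ \mathrm iY,&\alpha_{js}=0.\end{cases}$$
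Then overwrite some of its entries with *marks*:

- *Defect $\ell$*, for $\ell\le L$, sets $W(j_\ell,s_\ell)=Y+z_{j_\ell s_\ell}-1$.
- *Flag $\ell$*, for $\ell<L$, sets $W(j_\ell,s_{\ell+1})=\mathrm i(Y-1)$.

The marks are ordered as defect 1, flag 1, defect 2, and so on. If two marks coincide, the earlier one prevails.

Let $G$ have column $x_j/K$ for each candidate and column $Kv_s$ for each test. Define
$$A=\begin{bmatrix}B^2&BG\\G^*B&H\end{bmatrix}.$$
The block $H$ is Hermitian. For distinct candidates $j,j'$ and distinct tests $s,s'$, its entries are
$$H(j,s)=W(j,s),\qquad H(j,j')=Y,\qquad H(j,j)=D,$$
$$H(s,s')=Y+K^2\langle v_s,v_{s'}\rangle,\qquad H(s,s)=D+K^2\|v_s\|^2+\tfrac YD\mathbf 1\{s=s_1\}.$$
Finally, clip real and imaginary parts to $[-N^{60},N^{60}]$, and round them toward zero to $\lceil100\log_2N\rceil$ binary places.

The construction has the following property, which is used in Part III.

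> **Locality.** For a candidate $j$ and an anchor or test $r$, the entry $A(j,r)$ depends on the Gaussian vectors only through $\langle x_j,v_r\rangle$. Apart from these entries and their conjugates, nothing in $A$ depends on the Gaussian vectors.

**Lemma 3.2** (Greedy pivots). *With probability at least $1-1/k$, the matrix $A$ is admissible, and its first $k$ greedy pivots are the anchors followed by $s_1,j_1,\dots,s_L,j_L$.*

*Proof.* Except with probability $nd/N^2+L^2/P+L^2/n\le1/k$, all $\|x_j\|\le N$ and the path has no repeated index. Assume this event. Then $|z_{js}|\le N^3$, and no clipping occurs.

The anchor block is diagonal, and its entries dominate the rest of the diagonal. The anchors are therefore chosen first, in order. Their Schur complement is
$$R=D\,\mathbf I+E+\tfrac YD\,e_{s_1}e_{s_1}^*+(\text{entries of modulus at most }1/D).$$
Here $E$ is Hermitian with zero diagonal, $E(j,s)=W(j,s)-z_{js}$, and the off-diagonal entries within the candidates and within the tests equal $Y$. The error term accounts for rounding and for the products $\langle x_j,x_{j'}\rangle/K^2$. Since $R$ is strictly diagonally dominant, $A$ is positive definite.

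Eliminate a further set $\Sigma$ of at most $k$ indices. Since $\|R(\Sigma,\Sigma)^{-1}-\mathbf I/D\|=O(kY/D^2)$ and $k^2Y^3\le D$, the residual diagonal entry $r_a$ at an index $a\notin\Sigma$ satisfies
$$D(r_a-D)+|\Sigma|Y^2=Y\mathbf 1\{a=s_1\}+\sum_{a'\in\Sigma}\bigl(Y^2-|E(a,a')|^2\bigr)+O(1).\tag{3.1}$$
An unmarked entry contributes between $-N^6$ and $0$ to the sum. A marked entry contributes at least $2Y-1-N^6$.

Suppose $\Sigma$ is an initial part of the path, possibly empty. The right side of (3.1) is at least $Y/2$ for the next path index, and it is at most $O(1)$ for every other index. The next path index therefore wins by a relative margin of order at least $Y/D^2$. Induction finishes the proof. ∎

### 3.4. Part II: The path is visited in order

Consider a deterministic algorithm that reads at most $T$ entries on every input. For this part, a query may be any set of entries. Say that the algorithm *reaches flag $\ell$ in order* if some query contains flag $\ell$, and neither that query nor an earlier one contains a later mark.

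Let $A_\ell$ be the matrix built using only the marks through defect $\ell$.

**Lemma 3.3** (No shortcuts). *For $1\le\ell<L$,*
$$\mathbb P\{\text{the output is }j_L\text{, but flag }\ell\text{ is not reached in order}\}\le\frac{kT}{2nP}+\frac1n.$$

*Proof.* The run on $A_\ell$ is independent of $s_{\ell+1},j_{\ell+1},\dots,s_L,j_L$. At most $k/2$ marks follow flag $\ell$. Each has a uniformly random position determined by those variables. Except with the stated probability, the run on $A_\ell$ reads none of these positions and does not output $j_L$.

The runs on $A$ and $A_\ell$ make the same queries, up to and including the first one that contains flag $\ell$ or a later mark. Outside the exceptional event, a run on $A$ that outputs $j_L$ must make such a query, and that query contains no later mark. ∎

### 3.5. Part III: Advancing along the path is expensive

For the rest of this section, take $P=1000k^3$ and $\gamma=10^{-4}$. Let $\varepsilon>0$ be a sufficiently small absolute constant, and let $k$ be large in terms of $\varepsilon$.

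The *pattern* of a collection of queries is the family $Q=(Q_j)$, where $Q_j$ is the set of anchors and tests $r$ for which $A(j,r)$ is read. Given a threshold $t$, candidate $j$ is *light* if $|Q_j|\le t$.

Fix distinct tests $s^1,\dots,s^\rho$, called *challenges*. A *hideout* $U$ consists of a set $\mathsf J$ of at least $n/2$ candidates and matrices $\Delta_j\in\mathbb R^{d\times\rho}$, for $j\in\mathsf J$, with
$$\|\Delta_j\|\le1,\qquad\Delta_j^*v_{s^a}=e_a\quad(1\le a\le\rho).\tag{3.2}$$
The hideout *evades* $Q$ if every $j\in\mathsf J$ is light and satisfies $\Delta_j^*v_r=0$ for all $r\in Q_j$ other than the challenges. In that case, moving $x_j$ along a column of $\Delta_j$ changes one challenge inner product by $1$ and changes nothing else that was read.

**Lemma 3.4** (Hideouts). *There are test vectors with $\|v_s\|\le N^2$ and a threshold $t\le k$ for which the following statements hold.*

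*(a) In the entry model, $t\ge\varepsilon\sqrt k/4$. In the segment model, $t\ge k/20$.*

*(b) Fix any $\rho\le t$ challenges, with $\rho\ge\log N$ in the segment model. There is a finitely supported random hideout that evades each pattern of cost at most $\varepsilon nt$ with probability at least $e^{-\gamma n\rho}$.*

The next lemma is a form of Razborov's corruption bound [21]. For a finite set $\Lambda$, let $\mu$ denote expectation over independent pairs $(\alpha_l,\beta_l)$, $l\in\Lambda$, each uniform on $\{00,01,10\}$. Let $\nu_l$ denote the same expectation with pair $l$ replaced by $11$.

**Lemma 3.5** (Corruption). *If $F(\alpha,\beta)=f(\alpha)g(\beta)$ with $f,g:\{0,1\}^\Lambda\to[0,1]$, then*
$$\sum_{l\in\Lambda}\nu_l(F)\ge\frac{|\Lambda|}2\Bigl(\mu(F)-e^{-|\Lambda|/300}\Bigr).$$

Both lemmas are proved in Appendix A. Build the matrix from the vectors in Lemma 3.4.

Consider a deterministic algorithm with $M\ge N$ bits that always has cost at most $T\le nk^2$. In the segment model, assume $M\ge N\log N$. Set
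$$\rho=\Bigl\lceil\frac M{\varepsilon n}\Bigr\rceil,\qquad T_1=\frac{\varepsilon nt}\rho,\tag{3.3}$$
and assume $\rho\le t$. For $3\le\ell<L$, define a two-stage computation.

- The *preparation* runs the algorithm on the matrix that has the marks through flag $\ell-2$, together with defect $\ell$. It stops just after reading flag $\ell-2$, or when the algorithm halts. Its final state and step number form the *checkpoint*.
- The *continuation* resumes from the checkpoint on $A_\ell$, with a query budget of $T_1$.

**Proposition 3.6** (Central lower bound). *The continuation reads position $(j_\ell,s_{\ell+1})$ with probability at most $0.98$.*

*Proof.* The argument has four steps.

**Step 1: Many continuations from one checkpoint.** Draw $\rho$ independent copies $(j^a,s^a)$ of $(j_{\ell-1},s_\ell)$. Call the $m=n\rho$ pairs $(j,a)$ *cells*, and identify cell $(j,a)$ with position $(j,s^a)$.

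In the *null experiment*, run the preparation using only the marks through flag $\ell-2$. Then run $\rho$ continuations from its checkpoint. Continuation $a$ also sees the defect at $(j^a,s_{\ell-1})$ and the flag at $(j^a,s^a)$.

The *planted experiment* is the same, except that a defect is placed at a uniformly random cell $(j^*,a^*)$. All the runs see this defect, unless one of their other marks covers it. The preparation and continuation $a^*$ then have exactly the distribution in the proposition, with $j^*$ in the role of $j_\ell$.

Let $Q$ be the combined pattern of the continuations. Its cost is at most $\rho T_1=\varepsilon nt$. It suffices to prove
$$\mathbb P_{\rm planted}\{j^*\text{ is light}\}\ge\tfrac1{40}.\tag{3.4}$$
Indeed, $s_{\ell+1}$ is independent of the experiment, so the probability in the proposition is then at most $39/40+t/P\le0.98$.

Let $\mathsf I$ be the set of cells read by the preparation. In the null experiment, the preparation is independent of the $s^a$. Markov's inequality gives
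$$\mathbb P_{\rm null}\{|\mathsf I|>\varepsilon m\}\le\frac{T\rho/P}{\varepsilon n\rho}\le\frac1{\varepsilon k}.\tag{3.5}$$
The tests $s_1,\dots,s_{\ell-1},s^1,\dots,s^\rho$ are distinct with probability at least $1-1/k$. Until the end of step 4, condition on distinct values for these tests. Condition also on $j_1,\dots,j_{\ell-2}$, on the $j^a$, and on the bits outside the challenge columns.

The runs are now functions of $X=(x_j)$ and the array $y$ of table entries in the cells. Treat $X$ and $y$ as separate arguments. Let $p(Q)\ge e^{-\gamma m}$ be the probability that the random hideout of Lemma 3.4 evades $Q$. For each hideout $U$, define
$$\Phi_U(X,y)=\mathbf 1\{|\mathsf I|\le\varepsilon m\}\,\mathbf 1\{U\text{ evades }Q\}\,\frac{e^{-\gamma m}}{p(Q)}\in[0,1].$$
For every $X$, $y$, and candidate $j$,
$$\mathbb E_U\Phi_U=e^{-\gamma m}\mathbf 1\{|\mathsf I|\le\varepsilon m\},\qquad\mathbb E_U\bigl[\Phi_U\mathbf 1\{j\in\mathsf J\}\bigr]\le e^{-\gamma m}\mathbf 1\{j\text{ is light}\}.\tag{3.6}$$

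**Step 2: Exposing a disjointness problem.** Fix $U$, and write $\Phi=\Phi_U$. Because $\|\Delta_j\|\le1$, each vector with $j\in\mathsf J$ can be generated as
$$x_j=x_j'+\Delta_j\xi_j,\qquad x_j'\sim\mathcal N(0,\mathbf I-\Delta_j\Delta_j^*),\quad\xi_j\sim\mathcal N(0,\mathbf I_\rho),$$
with independent summands. Each cell $l=(j,a)$ with $j\in\mathsf J$ thus has its own standard Gaussian variable $\xi_l$ and its own bit $\alpha_l=\alpha_{js^a}$.

The standard Gaussian density exceeds $1/5$ on $[-1,1]$. Hence $\xi_l$ can be generated as follows. With probability $2/5$, declare the cell *free* and set $\xi_l=\xi_l^\circ+\beta_l$, where $\xi_l^\circ$ is uniform on $[-1,0)$ and $\beta_l$ is an independent fair bit. Otherwise, draw $\xi_l$ from the remaining part of the density.

Call a cell *live* if it is free and $(\alpha_l,\beta_l)\ne(1,1)$. Cells with $j\in\mathsf J$ are independently live with probability $3/10$. By Hoeffding's inequality, the set $\Lambda$ of live cells satisfies
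$$\mathbb P\{|\Lambda|<m/10\}\le e^{-m/200}.\tag{3.7}$$

Condition on $\Lambda$ and on all variables except the pairs $(\alpha_l,\beta_l)$ with $l\in\Lambda$. These pairs have the distribution $\mu$. The array $X$ is a function of $\beta$ alone. By (3.2), the inner product at a live cell is $z_l^\circ+\beta_l$ for a fixed number $z_l^\circ$, and the inner products at the other cells are fixed.

At a live cell, $\alpha_l=1$ forces $\beta_l=0$. The null table entry is therefore
$$y_l=\begin{cases}Y+z_l^\circ,&\alpha_l=1,\\ \mathrm iY,&\alpha_l=0.\end{cases}$$
Thus $y$ is a function of $\alpha$ alone. These formulas define $\Phi(X(\beta),y(\alpha))$ for all $\alpha,\beta\in\{0,1\}^\Lambda$. If $(\alpha_l,\beta_l)=(1,1)$, the displayed value is one less than the true value, so cell $l$ is exactly a defect.

Now fix a cell $l$ with row in $\mathsf J$, and compare two events. In the experiment planted at $l$, the event that $l$ is free with $\beta_l=1$ has probability $1/5$. In the null experiment, the event that $l$ is live has probability $3/10$. Given either event, $\xi_l^\circ$ and all variables not belonging to $l$ have the same joint distribution. Since $\Phi\ge0$, it follows that
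$$\mathbb E_{\rm null}\Phi=\mathbb E\,\mu(\Phi),\qquad\mathbb E_{\rm planted}\bigl[\Phi\,\mathbf 1\{j^*\in\mathsf J\}\bigr]\ge\frac2{3m}\,\mathbb E\sum_{l\in\Lambda}\nu_l(\Phi).\tag{3.8}$$
The expectations on the right sides average over the variables conditioned on in this step.

**Step 3: Separating the variables.** Keep the conditioning from step 2. A *record* consists of a checkpoint, a set $\mathsf I$ of at most $\varepsilon m$ cells, and values for $\alpha$ on $\mathsf I\cap\Lambda$. Since $M\le\varepsilon m$ and $\varepsilon$ is small, the number of records is at most
$$(T+1)\,2^M(2e/\varepsilon)^{\varepsilon m}\le e^{\gamma m}.$$

The preparation produces a given record exactly when two conditions hold.

1. The vector $\alpha$ agrees with the recorded values.
2. When its queries to $\mathsf I$ are answered using those values, the preparation reads precisely the cells in $\mathsf I$ and stops at the recorded checkpoint.

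The first condition involves only $\alpha$, and the second involves only $\beta$.

Next fix the checkpoint and $\alpha$, and vary $\beta$. By locality, the answers seen by a continuation do not change until it reads a non-challenge position $(j,r)$ with $j\in\mathsf J$ and $\Delta_j^*v_r\ne0$. The first such query is therefore the same for every $\beta$. If one occurs, $U$ fails to evade $Q$ for every $\beta$. If none occurs, $Q$ is the same for every $\beta$. Hence $\mathbf 1\{U\text{ evades }Q\}/p(Q)$ depends only on the checkpoint and $\alpha$.

Consequently, $\Phi$ is a sum of at most $e^{\gamma m}$ products $f(\alpha)g(\beta)$ with factors in $[0,1]$. Apply Lemma 3.5 to each product. When $|\Lambda|\ge m/10$, the result is
$$\sum_{l\in\Lambda}\nu_l(\Phi)\ge\frac m{20}\Bigl(\mu(\Phi)-e^{\gamma m-m/3000}\Bigr).\tag{3.9}$$

**Step 4: Averaging over hideouts.** Combine (3.7), (3.8), and (3.9), using $\Phi\le1$ and $\gamma=10^{-4}$:
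$$\mathbb E_{\rm planted}\bigl[\Phi_U\mathbf 1\{j^*\in\mathsf J\}\bigr]\ge\frac1{30}\Bigl(\mathbb E_{\rm null}\Phi_U-2e^{-2\gamma m}\Bigr).$$
Average over $U$, apply (3.6), and multiply by $e^{\gamma m}$:
$$\mathbb P_{\rm planted}\{j^*\text{ is light}\}\ge\frac1{30}\Bigl(\mathbb P_{\rm null}\{|\mathsf I|\le\varepsilon m\}-2e^{-\gamma m}\Bigr).$$
Finally, remove the conditioning from step 1 and use (3.5). The probability in (3.4) is at least
$$\frac1{30}\Bigl(1-\frac1k-\frac1{\varepsilon k}-2e^{-\gamma m}\Bigr),$$
which exceeds $1/40$ for large $k$. ∎

### 3.6. Part IV: Main lower bound

*Proof of Theorem 3.1.* Stop the algorithm before its cost exceeds $15T$. It still succeeds with probability at least $0.6$. A majority vote over a constant number of independent runs reduces the failure probability to $10^{-4}$, using $O(\log N)$ extra bits.

By Lemma 3.2, some fixed seed gives a deterministic algorithm that outputs $j_L$ on the random matrix with probability at least $0.999$. Its memory and its maximum cost are within constant factors of the original values, so rename them $M$ and $T$.

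If $T>nk^2$, the theorem follows from $M\ge N$. Assume $T\le nk^2$, and define $\rho$ and $T_1$ by (3.3). The upper limits on $M$ ensure $\rho\le t$ when $c$ is small. Suppose, for a contradiction, that
$$T\le(L-3)T_1/2000.\tag{3.10}$$

Let $\sigma_\ell$ be the cost incurred through the first query that contains flag $\ell$ or a later mark. Set $\sigma_\ell=T$ if there is no such query. These numbers are nondecreasing, so
$$\sum_{\ell=3}^{L-1}(\sigma_\ell-\sigma_{\ell-2})\le2T.$$
By (3.10) and Markov's inequality, some fixed $\ell$ satisfies $\mathbb P\{\sigma_\ell-\sigma_{\ell-2}>T_1\}\le0.001$.

The bound in Lemma 3.3 is at most $1/2000+1/n\le0.001$. With probability at least $0.99$, therefore, flags $\ell-2$ and $\ell$ are both reached in order and $\sigma_\ell-\sigma_{\ell-2}\le T_1$.

On this event, the actual run agrees with the preparation through the query that reads flag $\ell-2$. It then makes the same queries as the continuation, through the one that reads flag $\ell$. The continuation thus reads $(j_\ell,s_{\ell+1})$ with probability at least $0.99$, contrary to Proposition 3.6.

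Hence (3.10) is false. Since $\rho\le2M/(\varepsilon n)$,
$$T>\frac{(L-3)\,\varepsilon^2n^2t}{4000\,M}.$$
Insert the two values of $t$ from Lemma 3.4(a) to obtain parts (a) and (b). ∎

## 4. Extension: The greedy rule cannot be blocked

The speed of accelerated RPCholesky comes from obtaining many pivots with one submatrix query [13]. The matrix from Part I shows that the greedy rule has no such implementation in general, even when memory is plentiful.

**Proposition 4.1** (Batches for greedy pivoting). *Let $k\ge C$ and $N\ge Ck^3$. Consider an algorithm with unlimited memory that requests entries in arbitrary batches and reads at most $cN^2/k^2$ entries in total. If it finds the $k$th greedy pivot of every admissible matrix with probability at least $2/3$, then it uses $\Omega(k)$ batches in expectation on some admissible matrix.*

*Proof.* Use the construction with $P=\lfloor N/3\rfloor$ and $v_s=0$ for every test. With probability at least $1/2$, the matrix is admissible and the output is $j_L$. Apply Lemma 3.3 for each seed, and sum over $\ell$. For small $c$, the total exceptional probability is at most $1/4$. With probability at least $1/4$, the matrix is admissible and all $L-1$ flags are reached in order. Each flag then requires a different batch. ∎

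## Appendix A. Deferred proofs from section 3

*Proof of Lemma 3.4.* A pattern of cost at most $\varepsilon nt$ has at most $\varepsilon n$ candidates that are not light.

**Entry model.** The construction uses the set system of Kautz and Singleton [18]. Choose a prime $p\in[\sqrt d/2,\sqrt d]$, and identify $p^2$ of the coordinates with $\mathbb F_p^2$. For large $k$, one has $p^7\ge P$. Assign to the tests distinct polynomials of degree at most $6$, and let $v_s$ be the indicator vector of the corresponding graph. Each graph has $p$ points, and two graphs share at most $6$ points. Put $t=\lfloor\varepsilon p\rfloor$.

Each challenge has at least $p-6\rho\ge p/2$ *private* points, which lie on no other challenge. Choose the complement of $\mathsf J$ uniformly among the sets of at most $\varepsilon n$ candidates. Independently for each $j\in\mathsf J$ and each $a$, let column $a$ of $\Delta_j$ be the coordinate vector of a uniformly random private point of $s^a$. These columns are orthonormal and satisfy (3.2).

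With probability at least $(e/\varepsilon)^{-\varepsilon n}$, the set $\mathsf J$ equals the set of light candidates. For a light candidate, the non-challenge vectors indexed by $Q_j$ cover at most $6t$ points of each challenge graph. Each column of $\Delta_j$ avoids them with probability at least $1-12\varepsilon$. For small $\varepsilon$, the probability of evasion is therefore at least
$$(e/\varepsilon)^{-\varepsilon n}(1-12\varepsilon)^{n\rho}\ge e^{-\gamma n\rho}.$$

**Segment model.** Put $t=\lfloor d/8\rfloor$. Choose the $d\times P$ matrix of test vectors so that its columns have norm at most $N^2$ and every $(d-t)\times2t$ submatrix has smallest singular value at least $1$.

A matrix with independent $\mathcal N(0,N^2)$ entries has these properties with positive probability. If a submatrix fails the singular value bound, one of its columns lies within $\sqrt{2t}\le\sqrt d$ of the span of the others. This distance is $N$ times the norm of a standard Gaussian vector of dimension at least $d/2$. A union bound gives a failure probability of at most
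$$2^dP^{2t}\,d\,(\sqrt d/N)^{d/2}\le d\,(16Pd/N^2)^{d/4}<\tfrac12.$$
The norm bound fails with probability at most $Pd/N^2<1/2$.

Given a pattern, let $\mathsf J$ be its light candidates. For $j\in\mathsf J$, project the challenge vectors onto the orthogonal complement of the non-challenge vectors indexed by $Q_j$. Collect the projections as the columns of $V_j$. At most $t$ anchors and $2t$ tests are involved, so deleting the anchor coordinates shows that $\sigma_{\min}(V_j)\ge1$. The matrices $\Delta_j=V_j(V_j^*V_j)^{-1}$ satisfy (3.2), and they form a hideout that evades the pattern.

A pattern of cost at most $\varepsilon nt$ comes from at most $\varepsilon nt/k\le\varepsilon n$ segment queries. Since $\rho\ge\log N$, there are at most $(N^2+1)^{\varepsilon n}\le e^{\gamma n\rho}$ such patterns. Choose one uniformly, and take its hideout. ∎

*Proof of Lemma 3.5.* The proof follows the conditioning method of [4, 21]. Put $\lambda=|\Lambda|$ and $Z=\mu(F)$. The claim is trivial unless $Z\ge e^{-\lambda/300}$, so assume this inequality.

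Generate the pairs using independent fair bits $\theta_l$. If $\theta_l=0$, set $\alpha_l=0$ and draw $\beta_l\sim\mathrm{Bernoulli}(2/3)$. If $\theta_l=1$, exchange the roles of $\alpha_l$ and $\beta_l$. Call the joint law $\mathbb P$, and let $\mathbb P'$ have density $F/Z$ with respect to $\mathbb P$. The relative entropy of $\mathbb P'$ with respect to $\mathbb P$ is at most $\log(1/Z)\le\lambda/300$.

Consider the conditional laws of $(\alpha_l,\beta_l)$ given $\theta$ under $\mathbb P'$ and under $\mathbb P$. Let $\delta_l$ be the $\mathbb P'$-average of the total variation distance between them. Under $\mathbb P$, the pairs are independent given $\theta$. The chain rule, superadditivity of relative entropy against a product measure, and the inequalities of Pinsker and Jensen give
$$\sum_l\delta_l\le\lambda/\sqrt{600}.$$

Fix $l$, and condition on the bits $\theta_{l'}$ with $l'\ne l$. Let $p_{ab}$ be the conditional mean of $F$ when pair $l$ is set to $(a,b)$. The remaining coordinates of $\alpha$ are independent of those of $\beta$, so $p_{00}p_{11}=p_{01}p_{10}$. Set
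$$w=|p_{01}-p_{00}|+|p_{10}-p_{00}|.$$
Given also $\theta_l=0$, the total variation distance is $\frac29|p_{01}-p_{00}|\big/(\frac13p_{00}+\frac23p_{01})$, while the density of $\theta$ under $\mathbb P'$ relative to $\mathbb P$ is $(\frac13p_{00}+\frac23p_{01})/Z$. The case $\theta_l=1$ is symmetric. Therefore $\mathbb Ew=9Z\delta_l$.

The inequality $(1+u)(1+v)\ge1-|u|-|v|$, valid for $u,v\ge-1$, gives $p_{11}\ge p_{00}-w$. Also, $(p_{00}+p_{01}+p_{10})/3\le p_{00}+w/3$. Taking expectations,
$$\nu_l(F)=\mathbb Ep_{11}\ge Z-\tfrac43\mathbb Ew=Z(1-12\delta_l).$$
Sum over $l$, and use $12/\sqrt{600}<1/2$. ∎
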